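# A refraction law for DPOT: the exact mini-batch bias of the learned transport map and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DPOT loss of Li, Wang and Wang is minimized by the optimal transport map for every weight $\lambda\in(0,1)$, but it is trained on random batches of size $N$. We determine what the batch loss selects among all measurable maps, for a regular target in any dimension $n\ge2$. To leading order, the minimizer stops short of the target along the displacement interpolation by the distance $\sigma_N\tan(\arcsin\lambda)$, where $\sigma_N$ is the matching distance between two target batches. If the source is closer than this, it is not moved at all. For bi-Lipschitz optimal maps, one extrapolation computed from the two loss terms reduces the error to $o(\sigma_N)$. The main step is a rigidity theorem for random matching.

## 1 Introduction

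Optimal transport (OT) maps learned from unpaired samples are used in generative modeling, Bayesian sampling and color transfer. Given distributions $\mu,\nu$ on $\mathbb R^n$, the Monge problem asks for the map $\bar T$ minimizing $\|T-\mathrm{Id}\|_{L^2(\mu)}$ subject to $T_\sharp\mu=\nu$. The DPOT method of Li, Wang and Wang [1] minimizes instead
$$P(T)=\lambda\|T-\mathrm{Id}\|_{L^2(\mu)}+W_2(T_\sharp\mu,\nu).$$
Because neither term is squared, the minimizer is exactly $\bar T$ for every $\lambda\in(0,1)$.

The experiments in [1] nevertheless depend strongly on $\lambda$: the learned map drifts toward the identity as $\lambda$ grows. Training uses independent batches $X_1,\dots,X_N\sim\mu$ and $Y_1,\dots,Y_N\sim\nu$, so its expected objective is
$$P_N(T)=\lambda\,\mathbb E\Big(\frac1N\sum_i|T(X_i)-X_i|^2\Big)^{1/2}+\mathbb E\,W_2\Big(\frac1N\sum_i\delta_{T(X_i)},\frac1N\sum_j\delta_{Y_j}\Big).\tag{1.1}$$
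(We drop a common factor $2^{-1/2}$, and read the first sum in the discrete loss of [1] as diagonal, as the continuous loss requires.) **Which map does $P_N$ select, and how does it depend on $\lambda$?** Three lines of work bear on this question.

*Error estimates for learned maps.* The bounds in [1] are in terms of the gap in the population loss $P$. The case $\lambda=0$ is the DeepParticle method [2], whose generalization error is studied in [3]. These results do not locate the minimizers of (1.1).

*Mini-batch optimal transport.* Expected batch losses are known to be biased [4, 5]. Boïté, Delon and Nadjahi [6] prove convergence rates for the expected batch plan, and Jeon [7] finds its sharp asymptotics for a finitely supported target. Papp and Sherlock [8] center estimates of $W_2^2$ by subtracting a self-matching cost. In [6–8] both marginals are fixed, whereas in (1.1) one marginal is optimized and can adapt to $N$. For that problem, the best estimate we know is the $O(\sigma_N)$ bound given by the triangle inequality.

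*Random matching.* The asymptotics of $\sigma_N$ are studied in [9–11], and those of related stationary problems in [12–14]. Xu [11] proved an exact identity between bipartite matching and semidiscrete transport with random weights, which we use throughout the appendix.

**In this paper,** we answer the question to leading order, with no restriction on the map.

First, we prove a rigidity theorem. A distribution whose batches match those of $\nu$ asymptotically as well as $\nu$'s own batches do lies within $o(\sigma_N)$ of $\nu$. Thus clustering mass at the matching scale strictly increases the leading-order cost. For $\lambda=0$, this improves the $O(\sigma_N)$ bound to $o(\sigma_N)$. For $n\ge3$, the proof reduces to the Pompeiu problem for polytopes.

Second, we show that the penalty is no longer exact. The bias has length $\sigma_N\lambda/\sqrt{1-\lambda^2}$ and points back along the geodesic to the source. The result also gives the threshold for collapse to the identity.

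Third, we remove this bias using only the values of the two terms in (1.1).

Section 2 collects preliminary results. Section 3 contains the main theorems, Section 4 applies them to the examples of [1], and Section 5 concludes. The random matching estimates are proved in Appendix A.

**General notations.** Throughout, $n\ge2$ and $N\to\infty$. We fix a closed ball $K$ containing the supports of $\mu$ and $\nu$. The cost defining $W_2^2$ is $|x-y|^2$. For random vectors, $\langle U,V\rangle=\mathbb E\,U\cdot V$ and $\|U\|^2=\langle U,U\rangle$. We write $\hat\rho$ for the empirical measure of $N$ independent samples from $\rho$; different batches are independent. Constants in $\lesssim$ do not depend on $N$.

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** The source $\mu$ is absolutely continuous. The target is $\nu=g\,dx$ on a bounded connected Lipschitz domain $\Omega$, where $g$ is Hölder continuous and bounded above and away from zero.

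By Brenier's theorem, $\bar T$ and its almost everywhere inverse are gradients of convex functions. Define
$$F_N(\rho)=\mathbb E\,W_2^2(\hat\rho,\hat\nu),\qquad B_N(\rho)=\mathbb E\,W_2(\hat\rho,\hat\nu),\qquad \sigma_N^2=F_N(\nu).$$
Jensen's inequality and a sample-by-sample coupling give
$$W_2^2(\rho,\nu)\le\mathbb E\,W_2^2(\rho,\hat\nu)\le F_N(\rho),\qquad \big|F_N(\rho)^{1/2}-F_N(\rho')^{1/2}\big|\le W_2(\rho,\rho').\tag{2.1}$$

**Proposition 2.2** (Theorem 2 in [11]). *Let $\tilde\nu=\sum_{j=1}^Nm_j\delta_{Y_j}$, where $(m_j)$ is uniform on the probability simplex and independent of the $Y_j$. For every $\rho$ with finite second moment,*
$$F_N(\rho)=\mathbb E\,W_2^2(\rho,\tilde\nu).$$

**Proposition 2.3** (Theorem 1.2 in [10]). *If $n=2$, then $\sigma_N^2\sim|\Omega|\log N/(2\pi N)$.*

For $n\ge3$ one has $\sigma_N\asymp N^{-1/n}$; this is also recovered in Appendix A.5. In all cases $\sigma_N\to0$ and $N^{-1/2}=o(\sigma_N)$.

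## 3 DPOT at finite batch size

Section 3.1 studies the batch objective near $\nu$. Section 3.2 identifies its minimizers, and Section 3.3 corrects their bias.

### 3.1 The batch objective and its rigidity

Write (1.1) as $P_N(T)=\lambda A_N(T)+B_N(T_\sharp\mu)$. We minimize over all Borel maps $T:K\to K$. This does not change the infimum, since projection onto $K$ increases neither term.

The first lemma, proved in Appendix A.1, moves the expectations inside the square roots.

**Lemma 3.1.** *Uniformly over maps $T:K\to K$ and distributions $\rho$ on $K$,*
$$0\le\|T-\mathrm{Id}\|^2_{L^2(\mu)}-A_N(T)^2\lesssim N^{-1},\qquad 0\le F_N(\rho)-B_N(\rho)^2\lesssim N^{-1}.$$

The next theorem is the main step. Its proof occupies Appendices A.2–A.5.

**Theorem 3.2** (Rigidity). *Let $\rho_N$ be any distributions with finite second moments. If $F_N(\rho_N)\le(1+o(1))\sigma_N^2$, then*
$$W_2(\rho_N,\nu)=o(\sigma_N).$$
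*In particular, by (2.1), $F_N(\rho_N)=(1+o(1))\sigma_N^2$.*

We also need to know that a macroscopic displacement is asymptotically orthogonal to the matching noise.

**Lemma 3.3.** *Let $u$ be a unit vector in the $L^2(\nu)$-closure of $\{\nabla f:f\in C_c^\infty(\mathbb R^n)\}$. Let $(Y,Z)$ couple $\nu$ and $\rho_N$ with $\|Z-Y\|\le r_N\to0$, and set $a=\langle u(Y),Z-Y\rangle$.*

*(a) Up to $o(r_N)$, the number $a$ is the same for all such couplings.*

*(b) If $r_N\lesssim\sigma_N$ and $\rho_N'$ is the law of $Z-a\,u(Y)$, then*
$$F_N(\rho_N)=F_N(\rho_N')+a^2+o(\sigma_N^2).$$

*Proof.* Fix $\eta\in(0,1)$ and $f\in C_c^\infty$ with $\|u-\nabla f\|_{L^2(\nu)}\le\eta$. Taylor's formula gives
$$\int f\,d(\rho_N-\nu)=a+O(\eta r_N)+o(r_N).$$
Since $\eta$ is arbitrary, (a) follows.

For (b), put $\Phi=\mathrm{Id}-a\nabla f$. Then
$$|\Phi(z)-y|^2=(1+O_f(|a|))|z-y|^2-2a\big(f(z)-f(y)\big)+a^2|\nabla f(z)|^2.$$
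The sum of the last two terms over a matching does not depend on the matching. Also $\int|\nabla f|^2d\rho_N=1+O(\eta)+o(1)$, and $F_N(\rho_N)\lesssim\sigma_N^2$ by (2.1). Minimizing over matchings and taking expectations gives
$$F_N(\Phi_\sharp\rho_N)=F_N(\rho_N)-a^2+O(\eta\sigma_N^2)+o(\sigma_N^2).$$
Finally, $W_2(\Phi_\sharp\rho_N,\rho_N')\le|a|(\eta+o(1))$. Apply (2.1) and let $\eta\to0$. ∎

### 3.2 The refraction law

To include sources whose distance from $\nu$ is comparable to $\sigma_N$, we allow $\mu$, and hence $\bar T$, to depend on $N$. Set
$$w=W_2(\mu,\nu)>0,\qquad u_N=(\bar T^{-1}-\mathrm{Id})/w .$$

**Assumption 3.4.** The unit vectors $u_N$ form a relatively compact subset of $L^2(\nu)$.

This holds for every fixed $\mu\ne\nu$. It also holds for $\mu=(\mathrm{Id}+t_N\nabla f)_\sharp\nu$ with $t_N\downarrow0$ and $f\in C_c^\infty$ nonconstant on $\Omega$.

Fix $\lambda\in[0,1)$ and define
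$$s_N=\min\Big\{w,\ \frac{\lambda\,\sigma_N}{\sqrt{1-\lambda^2}}\Big\},\qquad T^\lambda_N=\bar T+\frac{s_N}{w}(\mathrm{Id}-\bar T).\tag{3.1}$$
The number $s_N$ is the unique minimizer of
$$\Psi_N(a)=\lambda|w-a|+\sqrt{\sigma_N^2+a^2}.$$
This is the travel time of a ray that follows the geodesic with slowness $\lambda$, then leaves it with slowness $1$ to reach a point at perpendicular distance $\sigma_N$. The optimal ray leaves at Snell's critical angle $\arcsin\lambda$, or at once if the geodesic is too short.

For a sequence of maps $T_N$, denote the optimality gap by $\epsilon_N=P_N(T_N)-\inf P_N$.

#### 3.2.1 The generated distribution

The first result needs no regularity of $\bar T$.

**Theorem 3.5.** *Under Assumption 3.4,*
$$\inf P_N=\Psi_N(s_N)+o(\sigma_N).$$
*If $\epsilon_N=o(\sigma_N)$, then $\rho_N=(T_N)_\sharp\mu$ satisfies*
$$W_2\big(\rho_N,(T_N^\lambda)_\sharp\mu\big)=o(\sigma_N),\qquad B_N(\rho_N)=\sqrt{\sigma_N^2+s_N^2}+o(\sigma_N).$$

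*Proof.* It suffices to argue along a subsequence of any subsequence. We may therefore assume that $u_N\to u$, that $w\to w_\infty$, and that $w/\sigma_N$ is bounded or tends to infinity. Each $u_N$ is the gradient of a Lipschitz function on $K$, so Lemma 3.3 applies to $u$.

*Step 1: upper bound.* If $Y\sim\nu$, then $Y+s_Nu_N(Y)$ has law $(T_N^\lambda)_\sharp\mu$. Lemma 3.3(b) and (2.1) give
$$F_N\big((T_N^\lambda)_\sharp\mu\big)=\sigma_N^2+s_N^2+o(\sigma_N^2).$$
Since $\|T_N^\lambda-\mathrm{Id}\|_{L^2(\mu)}=w-s_N$, we get $\inf P_N\le\Psi_N(s_N)+o(\sigma_N)$.

Take any $T_N$ with $\epsilon_N=o(\sigma_N)$. By Lemma 3.1,
$$\lambda W_2(\mu,\rho_N)+F_N(\rho_N)^{1/2}-o(\sigma_N)\le P_N(T_N)\le\Psi_N(s_N)+o(\sigma_N).\tag{3.2}$$
Now $\Psi_N(s_N)\le\lambda w+\sigma_N$. The triangle inequality and (2.1) therefore give
$$(1-\lambda)W_2(\rho_N,\nu)\le\sigma_N+o(\sigma_N).$$

*Step 2: the transport term.* Choose $(X,Z,Y)$ with marginals $\mu,\rho_N,\nu$ such that $(X,Z)$ and $(Z,Y)$ are optimal. Then $w\le\|X-Y\|\le w+O(\sigma_N)$. Put $a=\langle u(Y),Z-Y\rangle=O(\sigma_N)$. We claim that
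$$W_2(\mu,\rho_N)=\|X-Z\|\ge|w-a|-o(\sigma_N).\tag{3.3}$$

We first check that
$$\langle u(Y),X-Y\rangle=w+o(w+\sigma_N).\tag{3.4}$$
If $w_\infty=0$, this is Lemma 3.3(a), applied to $(Y,X)$ and $(Y,\bar T^{-1}(Y))$. If $w_\infty>0$, the law of $(Y,X)$ converges to the unique optimal plan from $\nu$ to $(\mathrm{Id}+w_\infty u)_\sharp\nu$. That plan is induced by $\mathrm{Id}+w_\infty u$, so approximating $u$ by continuous fields gives (3.4).

If $w\lesssim\sigma_N$, then (3.3) follows from (3.4) and $\|X-Z\|\ge|\langle u(Y),X-Z\rangle|$.

If $w/\sigma_N\to\infty$, let $e=(X-Y)/\|X-Y\|$. By (3.4), $\langle e,u(Y)\rangle\to1$, so $\|e-u(Y)\|\to0$. Hence
$$\|X-Z\|\ge\langle e,X-Z\rangle\ge w-a-o(\sigma_N).$$
This is (3.3), since $w>a$ for large $N$.

*Step 3: rigidity.* Let $\rho_N'$ be the law of $Z-a\,u(Y)$. Combining (3.2), (3.3) and Lemma 3.3(b),
$$\lambda|w-a|+\sqrt{F_N(\rho_N')+a^2}-o(\sigma_N)\le P_N(T_N)\le\Psi_N(s_N)+o(\sigma_N).\tag{3.5}$$
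Since $\Psi_N(s_N)\le\Psi_N(a)$, this forces $F_N(\rho_N')\le(1+o(1))\sigma_N^2$. Theorem 3.2 gives $W_2(\rho_N',\nu)=o(\sigma_N)$, and shows that the left side of (3.5) is $\Psi_N(a)+o(\sigma_N)$. This proves the formula for $\inf P_N$.

On intervals $|a|\lesssim\sigma_N$ we have $\Psi_N''\gtrsim1/\sigma_N$. Thus (3.5) also gives $a=s_N+o(\sigma_N)$. Lemmas 3.1 and 3.3(b) now yield the formula for $B_N(\rho_N)$.

Finally, choose $Y'\sim\nu$ with $\|Z-a\,u(Y)-Y'\|=o(\sigma_N)$. The variables $Y,Y'$ both have law $\nu$ and $\|Y-Y'\|\to0$, so $\|u(Y)-u(Y')\|\to0$. Therefore
$$\|Z-Y'-s_Nu_N(Y')\|=o(\sigma_N),$$
which is the remaining assertion. ∎

#### 3.2.2 The learned map

**Theorem 3.6.** *Suppose that Assumption 3.4 holds, $\lambda\in(0,1)$, and $\bar T=\nabla\psi$ with $\Lambda^{-1}I\preceq D^2\psi\preceq\Lambda I$ on $\mathbb R^n$, for some $\Lambda\ge1$ independent of $N$. If $\epsilon_N=o(\sigma_N^2)$, then*
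$$\|T_N-T_N^\lambda\|_{L^2(\mu)}=o(\sigma_N).$$
*In particular:*

*(i) For a fixed source $\mu\neq\nu$,*
$$\frac{T_N-\bar T}{\sigma_N}\longrightarrow\frac{\lambda}{\sqrt{1-\lambda^2}}\,\frac{\mathrm{Id}-\bar T}{W_2(\mu,\nu)}\qquad\text{in }L^2(\mu).$$

*(ii) If $\lambda\ge w/\sqrt{w^2+\sigma_N^2}$ for all $N$, then $\|T_N-\mathrm{Id}\|_{L^2(\mu)}=o(\sigma_N)$.*

*Proof.* Replacing $T_N$ by the OT map from $\mu$ to $\rho_N$ leaves $B_N$ unchanged. Hence $A_N(T_N)\le W_2(\mu,\rho_N)+\epsilon_N/\lambda$. By Lemma 3.1,
$$M_N:=\|T_N-\mathrm{Id}\|_{L^2(\mu)}^2-W_2^2(\mu,\rho_N)\lesssim\epsilon_N+N^{-1}=o(\sigma_N^2).$$

We now use the stability argument of [15, 16]. Write $T_N^\lambda=\nabla\psi_N$, where $\psi_N$ satisfies the same Hessian bounds as $\psi$. With $\psi_N^*$ its convex conjugate, the function $G(x,z)=2(\psi_N(x)+\psi_N^*(z)-x\cdot z)$ satisfies
$$\Lambda^{-1}|z-T_N^\lambda(x)|^2\le G(x,z)\le\Lambda|z-T_N^\lambda(x)|^2.$$
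It differs from $|x-z|^2$ by a function of $x$ plus a function of $z$. So every coupling $(X,Z)$ of $\mu$ and $\rho_N$ satisfies
$$\int G(x,T_N(x))\,d\mu\le M_N+\mathbb E\,G(X,Z).$$
Choosing it so that $(T_N^\lambda(X),Z)$ is optimal gives
$$\Lambda^{-1}\|T_N-T_N^\lambda\|^2_{L^2(\mu)}\le M_N+\Lambda\, W_2^2\big(\rho_N,(T_N^\lambda)_\sharp\mu\big).$$
Theorem 3.5 proves the first assertion, and (i) and (ii) follow from (3.1). ∎

### 3.3 Corrected algorithm

The bias can be read off from the two terms of the loss.

**Corollary 3.7.** *In the setting of Theorem 3.6(i), define*
$$\widetilde T_N=T_N+\lambda\,\frac{B_N(\rho_N)}{A_N(T_N)}\,(T_N-\mathrm{Id}).$$
*Then $\|\widetilde T_N-\bar T\|_{L^2(\mu)}=o(\sigma_N)$. The same holds in probability if $A_N$ and $B_N$ are replaced by their values on one fresh pair of batches.*

*Proof.* For large $N$, $s_N=\lambda\sigma_N/\sqrt{1-\lambda^2}$. Theorem 3.5 then gives $\lambda B_N(\rho_N)=s_N+o(\sigma_N)$. Also $T_N\to\bar T$ and $A_N(T_N)\to w$. The added term is therefore $(s_N/w)(\bar T-\mathrm{Id})+o(\sigma_N)$, which cancels the bias in (3.1). By Lemma 3.1, both single-batch values have variance $O(1/N)=o(\sigma_N^2)$. ∎

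## 4 Examples

We evaluate (3.1) for the synthetic examples of [1], using their batch size $N=3000$ and the leading term in Proposition 2.3. These numbers illustrate an asymptotic formula. They are neither simulations nor bounds at this value of $N$.

### 4.1 Square

The target is uniform on $(-1/4,1/4)^2$, so $\sigma_N\approx1.0\times10^{-2}$. The explicit map in [1] gives $w\approx6\times10^{-3}$, which is smaller than $\sigma_N$. Formula (3.1) predicts that about half of the displacement is lost at $\lambda=0.3$, and all of it above $\lambda\approx0.5$. This is consistent with the reported drift toward the identity.

### 4.2 Ellipses

The OT map is linear, so Theorem 3.6 and Corollary 3.7 apply. The unconditioned target has area $0.44\pi$. At $\lambda=0.3$, the predicted bias is about $8\times10^{-3}$.

### 4.3 Half discs

The source is disconnected, but the target is a disc, so Theorem 3.5 applies. Up to $o(\sigma_N)$ in $W_2$, each half disc is translated by $0.25-s_N$ instead of $0.25$. At $\lambda=0.3$, $s_N\approx10^{-2}$.

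## 5 Conclusion and future work

Batching turns the exact penalty of DPOT into a biased one. The leading bias is explicit, and one extrapolation removes it. These results concern near-minimizers of the expected loss and do not show that a training algorithm finds them. We give no rate for the $o(\sigma_N)$ remainder. Dimension one, disconnected targets and the joint limit $\lambda\to1$ are not covered.

## A Supplementary results and proofs

### A.1 Proof of Lemma 3.1

For $V\ge0$ with $\mathbb EV>0$,
$$\operatorname{Var}\sqrt V\le\mathbb E\big(\sqrt V-\sqrt{\mathbb EV}\big)^2\le\operatorname{Var}V/\mathbb EV .$$
It therefore suffices to show $\operatorname{Var}V\lesssim\mathbb EV/N$ in both cases. For $V=\frac1N\sum|T(X_i)-X_i|^2$ this holds because the summands are bounded and independent.

For $V=W_2^2(\hat\rho,\hat\nu)$ we combine the Efron–Stein inequality with dual potentials, as in [17]. Let $(z_i,y_i)$ be the optimally matched pairs. There is a convex function $\psi(z)=\max_j(z\cdot y_j-p_j)$ with $y_i\in\partial\psi(z_i)$. The functions
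$$\varphi(z)=|z|^2-2\psi(z),\qquad\chi(y)=\min_{z\in K}\{|z-y|^2-\varphi(z)\}$$
are uniformly Lipschitz on $K$, and $\varphi(z_i)+\chi(y_i)=|z_i-y_i|^2$. Put
$$h(x)=2|x|^2-2\min_{z\in\mathbb R^n}\{\psi(z)+\tfrac12|z-2x|^2\}.$$
A Moreau envelope has Hessian between $0$ and $I$, so $\nabla h$ is $4$-Lipschitz. At the midpoint $x_i=(z_i+y_i)/2$ the minimum is attained at $z_i$. Therefore
$$\nabla h(x_i)=2(z_i-y_i),\qquad h(x_i)=\varphi(z_i)-\tfrac12|z_i-y_i|^2.$$
In particular, $h$ is uniformly Lipschitz on $K$.

Let $R=\sqrt V+W_2(\hat\nu,\nu)+W_2(\rho,\nu)$. The five measures $\rho,\nu,\hat\rho,\hat\nu,\frac1N\sum\delta_{x_i}$ are within $O(R)$ of one another. Hence the five corresponding $L^2$ norms of a uniformly Lipschitz function differ by $O(R)$. With $c=\int h\,d\nu$, Poincaré's inequality gives
$$\|h-c\|_{L^2(\nu)}\lesssim\|\nabla h\|_{L^2(\nu)}\lesssim R.$$
At $x_i$ we have $|\varphi-h|+|\chi+h|\lesssim|z_i-y_i|$. It follows that $\varphi-c$ and $\chi+c$ are $O(R)$ in all five norms.

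By weak duality, replacing $z_i$ by an independent sample $z'$ lowers $V$ by at most $(\varphi(z_i)-\varphi(z'))/N$. The same holds for $y_i$ with $\chi$. The one-sided Efron–Stein inequality gives $\operatorname{Var}V\lesssim\mathbb ER^2/N$. Finally, $\mathbb ER^2\lesssim\mathbb EV$ by (2.1). ∎

### A.2 Proof of Theorem 3.2: reductions and the case $n=2$

We may assume that $\rho_N$ is supported in $K$. Indeed, the projection $p$ onto $K$ satisfies $|z-y|^2\ge|p(z)-y|^2+|z-p(z)|^2$ for $y\in K$. Thus
$$F_N(\rho)\ge F_N(p_\sharp\rho)+W_2^2(\rho,p_\sharp\rho),$$
and the theorem for $p_\sharp\rho_N$ implies it for $\rho_N$.

From now on we use Proposition 2.2. Put $\zeta=\tilde\nu-\nu=\sum_jm_j(\delta_{Y_j}-\nu)$. Since $\mathbb E\sum m_j^2=2/(N+1)$, every bounded kernel $k$ satisfies
$$\mathbb E\iint k\,d\zeta\,d\zeta=\frac2{N+1}\Big(\int k(y,y)\,d\nu-\iint k\,d\nu\,d\nu\Big).\tag{A.1}$$
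In particular, for a Hilbert-space-valued function $h$,
$$\mathbb E\Big\|\int h\,d\zeta\Big\|^2\le\frac2N\int\|h\|^2d\nu.\tag{A.2}$$

Let $n=2$. We use a version of the linearized potential of [9]. Fix $\delta\in(0,1)$, let $p_t$ be the heat kernel on $\mathbb R^2$, and set
$$\tau=N^{\delta-1},\qquad G=\int_\tau^1p_t\,dt,\qquad f(x)=\int\frac{G(x-y)}{g(y)}\,d\zeta(y).$$
Then $\mathbb Ef(x)=0$ for every $x$. Direct integration gives $\int G\le1$, $|\nabla G(x)|\le1/(2\pi|x|)$, and
$$\int|\nabla G|^2=\int_\tau^1\!\!\int_\tau^1\frac{ds\,dt}{4\pi(s+t)^2}\le G(0)=\frac{(1-\delta)\log N}{4\pi}.$$
Also $g(x)/g(y)\le1+C|x-y|^\alpha$ for some $\alpha>0$. Hence (A.1), (A.2) and Proposition 2.3 give
$$\mathbb E\int f\,d\zeta=(1-\delta+o(1))\sigma_N^2,\qquad\mathbb E\int|\nabla f|^2d\nu\le(1-\delta+o(1))\sigma_N^2.\tag{A.3}$$

We next show that $H=\sup_K|D^2f|$ is negligible. For $k\in\{2,3\}$ and $p\ge2$,
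$$\|D^kG\|_{L^p}\lesssim\tau^{1/p-k/2},\qquad \mathbb Em_1^p\lesssim N^{-p}.$$
Rosenthal's inequality, applied conditionally on the weights, gives for $p>2$
$$\mathbb E|D^2f(x)|^p+\tau^{p/2}\,\mathbb E|D^3f(x)|^p\lesssim(N\tau)^{-p/2}+(N\tau)^{1-p}.$$
Morrey's inequality on $O(1/\tau)$ squares of side $\sqrt\tau$ then yields $\mathbb EH^p\lesssim N^{1-\delta p/2}$. This is $O(N^{-2})$ for large $p$. Splitting according to whether $H$ exceeds a small constant, we obtain
$$\mathbb E[(H+H^2)V]=o(\sigma_N^2)\tag{A.4}$$
for any uniformly bounded $V\ge0$ with $\mathbb EV\lesssim\sigma_N^2$.

We have $\|\nabla f\|_{L^2(\tilde\nu)}\le\|\nabla f\|_{L^2(\nu)}+HW_2(\nu,\tilde\nu)$. By (A.4), the second bound in (A.3) therefore also holds with $\tilde\nu$ in place of $\nu$.

For $y,z\in K$,
$$|y-\nabla f(y)-z|^2\le(1+H)|y-z|^2-2\big(f(y)-f(z)\big)+|\nabla f(y)|^2.$$
Integrate against an optimal plan between $\rho_N$ and $\tilde\nu$, and put $\nu'=(\mathrm{Id}-\nabla f)_\sharp\tilde\nu$. Since $\rho_N$ and $\nu$ are deterministic, $\mathbb E\int f\,d(\tilde\nu-\rho_N)=\mathbb E\int f\,d\zeta$. Consequently
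$$\mathbb EW_2^2(\rho_N,\nu')\le F_N(\rho_N)-(1-\delta)\sigma_N^2+o(\sigma_N^2)\le(\delta+o(1))\sigma_N^2.$$
The same bound holds with $\nu$ in place of $\rho_N$, for the same $\nu'$. Thus $W_2(\rho_N,\nu)\le(2\sqrt\delta+o(1))\sigma_N$. Let $\delta\to0$. ∎

### A.3 Rigidity of stationary plans

For the rest of the appendix, $n\ge3$. Let $\xi_a=\sum_jE_j\delta_{y_j}$, where $\{y_j\}$ is a Poisson process of intensity $a$ and the $E_j$ are independent exponential variables of mean one.

A *stationary plan* is a random Radon measure $\pi$ on $\mathbb R^n\times\mathbb R^n$ whose law is invariant under simultaneous translations, and whose second marginal $\xi$ has the law of $\xi_a$. In the coordinates $(z,v=y-z)$, invariance gives $\mathbb E\pi=dz\otimes\kappa(dv)$ for a measure $\kappa$ of mass $a$. The cost of $\pi$ is
$$\mathcal C(\pi)=\int|v|^2d\kappa .$$

Let $c_n$ be the infimum of this cost when $a=1$ and the first marginal is Lebesgue measure. By dilation, the infimum for intensity $a$ and first marginal $a\,dz$ is $c_na^{1-2/n}$. We have $c_n>0$, because a unit ball contains no atom with positive probability. Finiteness will follow in Appendix A.5.

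Suppose that the first marginal $\rho$ of $\pi$ is independent of $\xi$. We *symmetrize* $\pi$ in two steps. First apply an independent, uniformly random orthogonal transformation. This preserves the cost and, since $\xi_a$ is isotropic, the independence. Then set $\Pi=\mathbb E[\pi\mid\xi]$. The plan $\Pi$ has the same cost, its first marginal is $a\,dz$, and its law is invariant under all isometries.

The following result is due to Brown, Schreiber and Taylor in the plane and to Williams in general; see [18].

**Proposition A.1** (Pompeiu property). *Let $C\subset\mathbb R^n$, $n\geq 2$, be a convex polytope with nonempty interior. A continuous function whose integral vanishes on every congruent copy of $C$ is identically zero.*

**Lemma A.2.** *If a stationary plan $\pi$ of intensity $a>0$ has independent marginals $\rho$ and $\xi$, then $\mathcal C(\pi)\ge c_na^{1-2/n}$. If the two sides are equal and finite, then $\rho=a\,dz$ almost surely.*

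*Proof.* The inequality follows by symmetrizing. Suppose equality holds. We keep the notation $\pi,\rho,\xi$ after the random orthogonal transformation.

*Step 1: the support of $\Pi$ is monotone* (compare [12]). For $p=(z,y)$ and $p'=(z',y')$, let $b(p,p')$ be the indicator of
$$\{|z-z'|\le R,\ (z-z')\cdot(y-y')<0\}.$$
With $t=1/(a|B_R|)$, the measure
$$\Pi'=\Pi+t\iint b(p,p')\big(\delta_{(z,y')}-\delta_{(z,y)}\big)\,d\Pi(p)\,d\Pi(p')$$
is nonnegative and stationary. It has the same marginals as $\Pi$, because $b$ is symmetric. Stationarity lets us exchange $p$ and $p'$ in the cost per unit volume, which gives
$$\mathcal C(\Pi')-\mathcal C(\Pi)=t\,\mathbb E\iint \mathbf 1_{[0,1]^n}(z)\,b(p,p')\,(z-z')\cdot(y-y')\,d\Pi\,d\Pi .$$
Since $\Pi$ is optimal, $b=0$ almost everywhere for each $R$. This proves monotonicity.

*Step 2: the cells.* A maximal monotone extension $M$ of this support has dense domain. It is therefore everywhere defined, locally bounded and single-valued almost everywhere, and the sets $C_j=M^{-1}(y_j)$ are closed and convex [19]. Thus
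$$\Pi=\sum_j a\mathbf 1_{C_j}dz\otimes\delta_{y_j},\qquad a|C_j|=E_j .$$
The $C_j$ form a locally finite tiling by convex bodies, so they are polytopes [20, Lemma 10.1.1]. The tiling is a function of $\xi$, and its law is invariant under isometries.

Since $\Pi=\mathbb E[\pi\mid\xi]$, the plan $\pi$ is concentrated on $\bigcup_jC_j\times\{y_j\}$. By independence, $\rho$ gives no mass to the cell boundaries. Hence, almost surely,
$$\rho(C_j)=E_j=a|C_j|\qquad\text{for all }j.\tag{A.5}$$

*Step 3: the Pompeiu property.* The tiling is independent of $\rho$. So for each fixed isometry $S$, the identity $\rho(SC_j)=a|C_j|$ also holds almost surely, by (A.5). By Fubini's theorem, almost surely there is a polytope $C$ such that $\rho-a\,dz$ gives zero mass to $SC$ for Haar-almost every $S$. By continuity, each mollification of $\rho-a\,dz$ has zero integral on every $SC$. Proposition A.1 gives $\rho=a\,dz$. ∎

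### A.4 The matching upper bound

Set $\ell=N^{-1/n}$. For a measure or plan $\alpha$, let $\alpha^x$ be $N$ times its image under $z\mapsto(z-x)/\ell$ in each variable. Extend $g$ by zero and put $\xi_0=0$. Writing $m_j=E_j/\sum_kE_k$, the Poisson limit theorem gives
$$\tilde\nu^{x_N}\Longrightarrow\xi_{g(x)}\qquad\text{if }x_N\to x\notin\partial\Omega.\tag{A.6}$$
The convergence is in law for the vague topology, and the masses of bounded sets are bounded in $L^2$.

The next lemma is close to results in [11, 13, 14]. We prove the form we need, using subdivision and $H^{-1}$ estimates as in [10].

**Lemma A.3.** *We have $\sigma_N\lesssim\ell$ and $\limsup\ell^{-2}\sigma_N^2\le c_n\int_\Omega g^{1-2/n}$.*

*Proof.* For a domain $D$, set
$$\|h\|_{-1,D}=\sup\Big\{\int_Dh\varphi:\ \int_D\varphi=0,\ \|\nabla\varphi\|_{L^2(D)}\le1\Big\}.$$
This seminorm vanishes on constants. By [10, Lemma 2.2], every probability density $q$ on $\Omega$ satisfies $W_2(q,\nu)\lesssim\|q-g\|_{-1,\Omega}$. By Sobolev's inequality, a probability density $k\lesssim r^{-n}$ satisfies $\|k\|^2_{-1,\Omega}\lesssim r^{2-n}$.

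*Step 1: a crude bound.* Let $0\le\omega_0\le1$ be deterministic and put $\eta=\int\omega_0\,d\nu$. Let $k_y$ be the uniform density on $\Omega\cap B_\ell(y)$, so that $k_y\lesssim\ell^{-n}$. For $q_0=\int\omega_0(y)k_y\,d\tilde\nu(y)$, we claim
$$\mathbb EW_2^2(\omega_0\tilde\nu,q_0)\le\ell^2\eta,\qquad\mathbb E\|q_0-\omega_0g\|^2_{-1,\Omega}\lesssim\ell^2\eta.\tag{A.7}$$
The first bound is immediate. In the second, (A.2) controls $q_0-\mathbb Eq_0$. For $\mathbb Eq_0-\omega_0g$, extend the test function to $H^1(\mathbb R^n)$ and use $\|\varphi(\cdot+v)-\varphi\|_{L^2}\le|v|\|\nabla\varphi\|_{L^2}$.

Taking $\omega_0=1$ gives $\sigma_N\lesssim\ell$. For the second assertion we may assume $c_n<\infty$.

*Step 2: one large cube.* Fix $\delta\in(0,1)$ and $\omega\in C_c^\infty((0,1)^n)$ with $0\le\omega\le1$ and $\int\omega\ge1-\delta$. Put $Q_L=(0,L)^n$ and $\omega_L=\omega(\cdot/L)$. For a finite measure $\alpha$ on $\overline{Q_L}$ and $h\in L^2(Q_L)$, define
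$$J(\alpha,h)=\inf_q\big\{W_2^2(\alpha,q)+\delta^{-1}\|q-h\|^2_{-1,Q_L}\big\},$$
where $q\in L^2(Q_L)$ is nonnegative and has the same mass as $\alpha$. We claim that, uniformly for $a$ in compact subsets of $(0,\infty)$,
$$\limsup_{L\to\infty}L^{-n}\,\mathbb EJ(\omega_L\xi_a,a\omega_L)\le c_na^{1-2/n}.\tag{A.8}$$

Take a symmetrized, nearly optimal stationary plan $\Pi=a\,dz\,\Pi_z(dy)$. The field $v(z)=\int(y-z)\Pi_z(dy)$ is stationary and square integrable. It is centered by isotropy, and ergodic because it is a function of $\xi_a$.

Transport $\omega_L\xi_a$ along $\omega_L(y)\Pi$, but spread uniformly over $Q_L$ any mass that would leave $Q_L$. That mass had $|z-y|\gtrsim_\omega L$. So the expected cost is at most $L^n(\mathcal C(\Pi)+o(1))$. The resulting density is
$$q(z)=a\int\omega_L(y)\,\Pi_z(dy)+\text{const}=a\omega_L(z)+a\nabla\omega_L(z)\cdot v(z)+r(z)+\text{const},$$
where
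$$|r(z)|\lesssim\int\min\{|y-z|/L,\ |y-z|^2/L^2\}\,\Pi_z(dy).$$
Dominated convergence gives $\mathbb E\|r\|^2_{L^2(Q_L)}=o(L^{n-2})$. Hence $\mathbb E\|r\|^2_{-1,Q_L}=o(L^n)$. Moreover,
$$L^{-n}\,\mathbb E\|\nabla\omega_L\cdot v\|^2_{-1,Q_L}=\mathbb E\|\nabla\omega\cdot v(L\,\cdot)\|^2_{-1,Q_1}\longrightarrow0.$$
To see this, expand in the Neumann eigenfunctions of $Q_1$. Each coefficient tends to zero in mean square by the ergodic theorem, and the tail of the series is uniformly small by the $L^2$ bound on $v$. This proves (A.8). Uniformity in $a$ follows by using dilates of one plan.

*Step 3: assembling cubes.* Consider the cubes $Q=x_Q+\ell Q_L$ of a grid that are contained in $\Omega$. Let $\omega_Q$ be the copy of $\omega$ on $Q$, and set $\omega_0=1-\sum_Q\omega_Q$. Then $\limsup_N\eta\le\delta$. Put
$$S_N=\ell^n\sum_Q\mathbb EJ\big(\omega_L\tilde\nu^{x_Q},\ \omega_L\,g(x_Q+\ell\,\cdot)\big).$$

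Writing $q$ as $\alpha(\overline{Q_L})$ times a probability density shows that $J$ is an infimum of continuous functions, hence upper semicontinuous. Taking $q$ constant gives $J\le C_{L,\delta}(\alpha(\overline{Q_L})+\|h\|_{L^2}^2)$. Therefore (A.6), the reverse Fatou lemma and (A.8) give
$$\limsup_{L\to\infty}\limsup_{N\to\infty}S_N\le c_n\int_\Omega g^{1-2/n}.$$

Choose near-minimizers in $J$, rescale them to densities $q_Q$ on $Q$, and put $q=q_0+\sum_Qq_Q$. Split each $q_Q-\omega_Qg$ into its average over $Q$ and a remainder. The remainders contribute at most $\delta\ell^2S_N$ to the expected squared seminorm on $\Omega$, up to an arbitrarily small error. The averages sum to
$$\int\sum_Q\omega_Q(y)\frac{\mathbf 1_Q}{|Q|}\,d\zeta(y),$$
and so contribute $O(L^{2-n}\ell^2)$ by (A.2). Using (A.7) and the triangle inequality through $q$,
$$\sigma_N/\ell\le(S_N+\eta)^{1/2}+C(\delta S_N+\eta+L^{2-n})^{1/2},$$
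with $C$ independent of $L$ and $\delta$. Let $N\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

### A.5 Proof of Theorem 3.2 for $n\ge3$

It suffices to work along a subsequence of any subsequence. Choose measurably an optimal plan $\pi_N$ between $\rho_N$ and $\tilde\nu$. Let $(Z,Y)$ have law $\mathbb E\pi_N$, and put $\Delta_N=(Y-Z)/\ell$. Then $Z\sim\rho_N$, $Y\sim\nu$, and $\|\Delta_N\|^2=\ell^{-2}F_N(\rho_N)$ is bounded.

*Step 1: the local limit.* We zoom in at a random point, as in [21]. Let $U$ be independent and uniform on a cube $D$ whose interior contains $K$. For bounded $A$, $\Theta\ge0$ and large $N$, Fubini's theorem gives
$$\mathbb E\int_{A\times\mathbb R^n}\Theta(y-z)\,d\pi_N^U=\mathbb E\int_{\mathbb R^n\times A}\Theta(y-z)\,d\pi_N^U=\frac{|A|}{|D|}\,\mathbb E\Theta(\Delta_N).\tag{A.9}$$
This gives tightness. Along a subsequence,
$$(U,\rho_N^U,\tilde\nu^U,\pi_N^U)\Longrightarrow(U,\rho,\xi,\pi),\qquad \Delta_N\Longrightarrow\Delta.$$
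By (A.9), pairs longer than $R$ with an endpoint in $A$ have expected mass $O(R^{-2})$. Hence $\rho$ and $\xi$ are the marginals of $\pi$.

For almost every $x$, the following hold conditionally on $U=x$.

- The plan $\pi$ is stationary. Indeed, a fixed translation amounts to shifting $U$ by $O(\ell)$, which changes its law by $o(1)$ in total variation.
- The measure $\xi$ has the law of $\xi_{g(x)}$ and is independent of $\rho$. Indeed, $\rho_N^U$ is a function of $U$. So for bounded continuous $\Phi_1,\Phi_2$,
$$\mathbb E[\Phi_1(U,\rho_N^U)\Phi_2(\tilde\nu^U)]=\mathbb E[\Phi_1(U,\rho_N^U)\beta_N(U)],\qquad\beta_N(x)=\mathbb E\Phi_2(\tilde\nu^x).$$
By (A.6), $\beta_N(x)\to\mathbb E\Phi_2(\xi_{g(x)})$, and this limit is continuous off the null set $\partial\Omega$.

Lemma A.2, Fatou's lemma in (A.9), and Lemma A.3 now give
$$c_n\int_\Omega g^{1-2/n}\le\int_\Omega\mathcal C(\pi\mid U=x)\,dx\le\|\Delta\|^2\le\limsup\|\Delta_N\|^2\le c_n\int_\Omega g^{1-2/n}.$$
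Thus $c_n<\infty$ and equality holds throughout. Since also $\|\Delta\|^2\le\liminf\|\Delta_N\|^2$, the second moments converge. So $|\Delta_N|^2$ is uniformly integrable. The equality case of Lemma A.2 gives
$$\rho=g(U)\,dz.\tag{A.10}$$
For $U\notin\overline\Omega$, both sides vanish because $\xi=0$.

The same argument applies to $\nu$ and to near-minimizers of $F_N$. Hence $\sigma_N^2$, $\inf F_N$ and $F_N(\rho_N)$ are all asymptotic to $\ell^2c_n\int_\Omega g^{1-2/n}$.

*Step 2: no mean drift.* Let $b(Z)=\mathbb E[Y\mid Z]$. The map $b$ is deterministic, and applying it to the first coordinate of $\pi_N$ gives
$$F_N(b_\sharp\rho_N)\le\|Y-b(Z)\|^2=F_N(\rho_N)-\ell^2\big\|\mathbb E[\Delta_N\mid Z]\big\|^2 .$$
By Step 1, $\mathbb E[\Delta_N\mid Z]\to0$ in $L^2$.

*Step 3: a short path from $\rho_N$ to $\nu$.* For square-integrable $S,V$, the laws of $S+t\ell V$ solve the continuity equation with velocity $\ell V_t$, where $V_t=\mathbb E[V\mid S+t\ell V]$. By [22, Theorem 8.3.1],
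$$W_2(\operatorname{Law}S,\operatorname{Law}(S+\ell V))\le\ell\int_0^1\|V_t\|\,dt.\tag{A.11}$$
For every $M>0$ we also have
$$\|V_t\|^2=\langle V_t,V\rangle\le M\,\mathbb E|V_t|+\|V\|\,\|V\mathbf 1_{|V|>M}\|.\tag{A.12}$$

Let $\Gamma$ be independent, with a smooth even density $\gamma$ supported in the unit ball. Fix $R>0$ and apply (A.11) to the three segments
$$Z\ \longrightarrow\ Z+R\ell\Gamma\ \longrightarrow\ Y+R\ell\Gamma\ \longrightarrow\ Y.$$

For the first segment, let $r>0$ and $k_r(v)=-r^{-n-1}v\,\gamma(v/r)$. For large $N$,
$$\mathbb E\big|\mathbb E[\Gamma\mid Z+r\ell\Gamma]\big|=|D|\ \mathbb E\Big|\int k_r\,d\rho_N^U\Big|.$$
Since $\int k_r=0$, the integral on the right tends to zero in probability by (A.10). It is also uniformly integrable. Indeed, the nonnegative variables $\int|k_r|\,d\rho_N^U$ converge in law and, by (A.9) and (A.10), have the same mean as their limit. Because $\Gamma$ is bounded, the conditional expectation tends to zero in $L^2$. By dominated convergence in $r\in(0,R)$, the first segment has length $o(\ell)$.

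The third segment has length $o(\ell)$ by the same argument, since $\nu^U\to g(U)\,dz$.

For the middle segment, $V=\Delta_N$. With $\gamma_R=R^{-n}\gamma(\cdot/R)$,
$$\mathbb E|V_t|=\int\big|\mathbb E[\Delta_N\gamma_R(x-Z/\ell-t\Delta_N)]\big|\,dx\le\mathbb E\big|\mathbb E[\Delta_N\mid Z]\big|+\frac{\|\nabla\gamma\|_{L^1}}R\|\Delta_N\|^2.$$
By Step 2, this is at most $o(1)+C/R$. Combining the three segments and using (A.12),
$$\limsup_{N\to\infty}\frac{W_2^2(\rho_N,\nu)}{\ell^2}\le\frac{CM}R+C\sup_N\big\|\Delta_N\mathbf 1_{|\Delta_N|>M}\big\|.$$
Let $R\to\infty$ and then $M\to\infty$. Uniform integrability gives $W_2(\rho_N,\nu)=o(\ell)=o(\sigma_N)$. ∎
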